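\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,mathtools,amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathcal{H}_{k}}

\begin{document}
\title{A Direct Proof of Norm Convergence for Function Estimators
in~Reproducing~Kernel~Hilbert~Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Dommel and Pichler that
kernel ridge regression converges to the conditional expectation in mean
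square, in the norm of the reproducing kernel Hilbert space. The proof has two
ingredients, the sign of one inner product and the variance of a sample
average. It bounds bias and variance in the same step, and it needs no
regularized population problem, no estimate of an inverse operator and no
spectral theory.

The resulting bound holds for every sample size and every regularization
parameter. Its two leading constants cannot be improved.

\medskip
\noindent\textbf{Keywords:} Kernel ridge regression \textbullet{} reproducing
kernel Hilbert spaces \textbullet{} uniform convergence

\noindent\textbf{Classification:} 62G05, 62G08, 62G20
\end{abstract}

\section{Introduction}

Kernel ridge regression estimates a conditional expectation $f_{0}$ from $n$
noisy observations at random locations. Error bounds in the kernel norm
$\|\cdot\|_{k}$ are of particular use, since they control the error at all
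points at once. The main theorem of \citet[Theorem~6.3]{DP} is such a bound for
the estimator $\hat f_{n}$ with regularization parameter~$\lambda$. If
$f_{0}=Kw_{0}$, where $K$ is the integral operator of the kernel and $w_{0}$
belongs to the reproducing kernel Hilbert space, then
\begin{equation}
\E\|\hat f_{n}-f_{0}\|_{k}^{2}\le
2C_{0}\lambda^{2}+\frac{4C_{1}}{\lambda^{2}n}+\frac{C_{2}}{\lambda^{3}n}
\label{eq:DP}
\end{equation}
with constants independent of $n$ and $\lambda$. Rates of convergence, uniform
convergence and weak consistency follow from it.

We prove~\eqref{eq:DP} under the same assumptions, with $C_{2}=0$. The usual
approach solves the regularized population problem and then estimates,
separately, the distances of its solution $f_{\lambda}$ from $\hat f_{n}$ and
from $f_{0}$. We use the explicit function $f_{0}-\lambda w_{0}$ instead. Its
distance from $f_{0}$ is $\lambda\|w_{0}\|_{k}$, and its residuals, divided
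by~$\lambda$, are the weights of an unbiased estimator of $f_{0}$ itself. An
elementary inequality, valid for every sample, turns these two observations
into the theorem.

\medskip

\citet[Theorem~1]{SmaleZhou} bound $\hat f_{n}-f_{\lambda}$ by a resolvent
identity, and \citet[Proposition~3.2]{ParkMuandet} carry this out for square
integrable responses. Together with an estimate of $f_{\lambda}-f_{0}$, this is
the shortest earlier route to~\eqref{eq:DP} that we know. It already avoids the
term $\lambda^{-3}n^{-1}$, so we do not claim the improved rate as new.
\citet{MourtadaRosasco} give an elementary analysis of the weaker
$L^{2}$-error by exchangeability and operator convexity.

The parts of our argument have precedents. The auxiliary estimator weighted by
residuals is that of \citet[Definition~5.1]{DP}, who take the residuals
of~$f_{\lambda}$. The sign condition expresses the monotonicity of the gradient
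of a convex loss, as in the stability theorem of
\citet[Theorem~5.9]{SteinwartChristmann}; \citet[Section~4]{Okumura} use it at
an arbitrary reference point to enclose a regularized minimizer in a ball. The
shift $f_{0}-\lambda w_{0}$ is known from deterministic Tikhonov
regularization, see \citet[Lemma~2.4 and the proof of
Theorem~3.2]{SprungHohage}. Our contribution is to combine them for a random
design, where the shift makes the auxiliary estimator unbiased for~$f_{0}$.
None of the cited results is used in the proofs.

\paragraph{Outline of the paper.}
Section~\ref{sec:Setting} fixes the setting and recalls the variance of a
sample average. Section~\ref{sec:Comparison} proves the comparison inequality.
Section~\ref{sec:Convergence} deduces the main result, Theorem~\ref{thm:Main},
and its consequences. Section~\ref{sec:Summary} compares the proof with the
earlier ones.

\section{Regression in reproducing kernel Hilbert spaces}\label{sec:Setting}

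Let $\mathcal{X}$ be a measurable space and let $(X,f)$, $(X_{1},f_{1}),\dots,
(X_{n},f_{n})$ be independent and identically distributed in
$\mathcal{X}\times\mathbb{R}$, with $\E f^{2}<\infty$. The conditional
expectation, the noise and the irreducible error are
\[
f_{0}(x)\coloneqq\E(f\mid X=x),\qquad
\varepsilon_{i}\coloneqq f_{i}-f_{0}(X_{i}),\qquad
\sigma^{2}\coloneqq\E\varepsilon_{i}^{2}.
\]
Thus $\E(\varepsilon_{i}\mid X_{i})=0$; the noise may depend on the location.

\subsection{The kernel and the estimator}

The kernel $k\colon\mathcal{X}\times\mathcal{X}\to\mathbb{R}$ is measurable,
symmetric and positive semidefinite, with
$\kappa^{2}\coloneqq\sup_{x}k(x,x)<\infty$. In its reproducing kernel Hilbert
space $\Hk$ we have $\langle k(\cdot,x)\mid u\rangle_{k}=u(x)$, and
hence\footnote{Functions in $\Hk$ are pointwise limits of linear combinations
of the functions $k(\cdot,x)$, so they are measurable. The random norms and
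inner products below are measurable too, as they expand into finite sums of
weights, kernel values and values of fixed functions.}
\begin{equation}
\|u\|_{2}\le\|u\|_{\infty}\le\kappa\,\|u\|_{k},\qquad u\in\Hk,
\label{eq:Norms}
\end{equation}
where $\|u\|_{2}^{2}\coloneqq\E u(X)^{2}$ and
$\|u\|_{\infty}\coloneqq\sup_{x}|u(x)|$. The integral operator is
$Kw(x)\coloneqq\E w(X)\,k(x,X)$.

For $\lambda>0$, the estimator is
\[
\hat f_{n}\coloneqq\frac1n\sum_{i=1}^{n}\hat w_{i}\,k(\cdot,X_{i}),
\quad\text{where}\quad
\lambda\hat w_{i}+\frac1n\sum_{j=1}^{n}k(X_{i},X_{j})\,\hat w_{j}=f_{i},
\quad i=1,\dots,n.
\]
The matrix of this system is positive definite, so the weights are well
defined. We use the system only in the form
\begin{equation}
\hat w_{i}=\frac{f_{i}-\hat f_{n}(X_{i})}{\lambda}.\label{eq:Weights}
\end{equation}

\subsection{Sample averages}

The only probabilistic fact needed is the usual formula for the variance of an
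average.

\begin{lem}[Variance of a sample average]\label{lem:Variance}
Let $(X_{i},v_{i})$, $i=1,\dots,n$, be independent and identically distributed
with $\E v_{1}^{2}<\infty$. Then $m(x)\coloneqq\E v_{1}\,k(x,X_{1})$ defines a
function in $\Hk$, and
\[
\E\Bigl\|\frac1n\sum_{i=1}^{n}v_{i}\,k(\cdot,X_{i})-m\Bigr\|_{k}^{2}
\le\frac{\kappa^{2}}{n}\E v_{1}^{2}.
\]
In particular, $Kw\in\Hk$ whenever $\|w\|_{2}<\infty$.
\end{lem}

\begin{proof}
The functional $u\mapsto\E v_{1}u(X_{1})$ is bounded on $\Hk$
by~\eqref{eq:Norms}, and inserting $u=k(\cdot,x)$ shows that its Riesz
representative is~$m$. So $\xi_{i}\coloneqq v_{i}\,k(\cdot,X_{i})-m$ satisfies
$\E\langle\xi_{i}\mid u\rangle_{k}=0$ for every $u\in\Hk$. By independence,
$\E\langle\xi_{i}\mid\xi_{j}\rangle_{k}=0$ for $i\ne j$. The left-hand side
therefore equals
$\frac1n\E\|\xi_{1}\|_{k}^{2}
=\frac1n\bigl(\E v_{1}^{2}\,k(X_{1},X_{1})-\|m\|_{k}^{2}\bigr)$.
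\end{proof}

\section{Comparison in norm}\label{sec:Comparison}

Each weight in~\eqref{eq:Weights} depends on the entire sample. Replacing
$\hat f_{n}$ on the right-hand side by a fixed function makes the weights
independent.

\begin{defn}[Auxiliary estimator]
The auxiliary estimator with reference function $g\in\Hk$ is
\[
\tilde f_{n}\coloneqq\frac1n\sum_{i=1}^{n}\tilde w_{i}\,k(\cdot,X_{i}),
\quad\text{where}\quad
\tilde w_{i}\coloneqq\frac{f_{i}-g(X_{i})}{\lambda}.
\]
\end{defn}

Any function close to both $g$ and $\tilde f_{n}$ is close to $\hat f_{n}$.

\begin{lem}[Comparison]\label{lem:Comparison}
For all $g,h\in\Hk$ and every sample,
\[
\|\hat f_{n}-h\|_{k}^{2}\le\|g-h\|_{k}^{2}+\|\tilde f_{n}-h\|_{k}^{2}.
\]
\end{lem}

\begin{proof}
Put $u\coloneqq\hat f_{n}-g$, $r\coloneqq\tilde f_{n}-\hat f_{n}$ and
$e\coloneqq\hat f_{n}-h$. By~\eqref{eq:Weights} we have
$\tilde w_{i}-\hat w_{i}=u(X_{i})/\lambda$, so the reproducing property gives
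\begin{equation}
\langle r\mid u\rangle_{k}=\frac{1}{\lambda n}\sum_{i=1}^{n}u(X_{i})^{2}\ge0.
\label{eq:Sign}
\end{equation}
The right-hand side of the assertion is thus
\[
\|e-u\|_{k}^{2}+\|e+r\|_{k}^{2}
=\|e\|_{k}^{2}+\|e-u+r\|_{k}^{2}+2\langle r\mid u\rangle_{k}
\ge\|e\|_{k}^{2}.\qedhere
\]
\end{proof}

\begin{rem}
Geometrically, \eqref{eq:Sign} places $\hat f_{n}$ in the ball that has the
segment from $g$ to $\tilde f_{n}$ as a diameter. This is the ball of
\citet{Okumura}.
\end{rem}

\section{Convergence and consistency}\label{sec:Convergence}

It remains to choose the reference function.

\subsection{Convergence in the kernel norm}

\begin{thm}[Convergence to the conditional expectation]\label{thm:Main}
Let $f_{0}=Kw_{0}$ with $w_{0}\in\Hk$. For all $\lambda>0$ and $n\ge1$,
\begin{equation}
\E\|\hat f_{n}-f_{0}\|_{k}^{2}\le\lambda^{2}\|w_{0}\|_{k}^{2}
+\frac{\kappa^{2}}{n}\Bigl(\frac{\sigma^{2}}{\lambda^{2}}
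+\|w_{0}\|_{2}^{2}\Bigr).
\label{eq:Main}
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem:Comparison} with $g=f_{0}-\lambda w_{0}$ and $h=f_{0}$ gives
\[
\|\hat f_{n}-f_{0}\|_{k}^{2}\le
\lambda^{2}\|w_{0}\|_{k}^{2}+\|\tilde f_{n}-f_{0}\|_{k}^{2}.
\]
The weights of $\tilde f_{n}$ are
$\tilde w_{i}=w_{0}(X_{i})+\varepsilon_{i}/\lambda$. Since
$\E(\varepsilon_{i}\mid X_{i})=0$, they satisfy
\[
\E\tilde w_{i}\,k(x,X_{i})=Kw_{0}(x)=f_{0}(x)
\quad\text{and}\quad
\E\tilde w_{i}^{2}=\frac{\sigma^{2}}{\lambda^{2}}+\|w_{0}\|_{2}^{2}.
\]
Take expectations and apply Lemma~\ref{lem:Variance} with $v_{i}=\tilde w_{i}$.
\end{proof}

\begin{cor}[{\citet[Theorem~6.3]{DP}}]
Under the same assumption, \eqref{eq:DP} holds for all $\lambda>0$ and $n\ge1$
with $C_{0}=\|w_{0}\|_{k}^{2}$,
$4C_{1}=\kappa^{2}\sigma^{2}+\frac14\kappa^{8}C_{0}$ and $C_{2}=0$.
\end{cor}

\begin{proof}
By~\eqref{eq:Norms} and the inequality of arithmetic and geometric means, the
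last term of~\eqref{eq:Main} satisfies
$\frac{\kappa^{2}}{n}\|w_{0}\|_{2}^{2}\le C_{0}\frac{\kappa^{4}}{\sqrt n}
\le C_{0}\bigl(\lambda^{2}+\frac{\kappa^{8}}{4\lambda^{2}n}\bigr)$.
\end{proof}

This completes the proof of the main theorem. \citet[Theorem~6.1]{DP} also
identify the limit for fixed~$\lambda$, with no assumption on~$f_{0}$. We did
not need this result, but it is the case $g=h$ of the comparison, in which our
argument reduces to the known stability argument
\citep{SmaleZhou,SteinwartChristmann,ParkMuandet}.

\begin{thm}[Convergence for fixed regularization]
Let $f_{\lambda}$ be the minimizer of the continuous, strongly convex
functional $J(g)\coloneqq\E\bigl(f-g(X)\bigr)^{2}+\lambda\|g\|_{k}^{2}$ on
$\Hk$. For all $\lambda>0$ and $n\ge1$,
\begin{equation}
\E\|\hat f_{n}-f_{\lambda}\|_{k}^{2}\le
\frac{\kappa^{2}\E f^{2}}{\lambda^{2}n}.\label{eq:Fixed}
\end{equation}
\end{thm}

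\begin{proof}
Take $g=h=f_{\lambda}$ in Lemma~\ref{lem:Comparison}. The derivative of $J$ at
$f_{\lambda}$ in the direction $k(\cdot,x)$ vanishes, which says that
$\E\tilde w_{i}\,k(x,X_{i})=f_{\lambda}(x)$. Moreover,
$\lambda^{2}\E\tilde w_{i}^{2}\le J(f_{\lambda})\le J(0)=\E f^{2}$. Now apply
Lemma~\ref{lem:Variance}.
\end{proof}

\subsection{Rates and uniform approximation}

The next two corollaries contain the remaining error bounds of
\citet[Corollaries~6.2, 6.4, 6.6 and Theorem~6.5]{DP}.\footnote{The range of
$K$ there means $K(\Hk)$; see the proof of their Proposition~3.5 and the
hypothesis of their Theorem~6.3.}

\begin{cor}[Uniform convergence and convergence in $L^{2}$]
The bounds~\eqref{eq:DP}, \eqref{eq:Main} and~\eqref{eq:Fixed} remain valid
with $\|\cdot\|_{\infty}$ or $\|\cdot\|_{2}$ on the left, if their right-hand
sides are multiplied by~$\kappa^{2}$.
\end{cor}

\begin{proof}
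Apply~\eqref{eq:Norms}.
\end{proof}

\begin{cor}[Rates]
Let $f_{0}=Kw_{0}$ with $w_{0}\in\Hk$, and let $c>0$. In each of the three
norms, the mean squared distance of $\hat f_{n}$ from $f_{0}$ is
$\mathcal{O}(n^{-2/5})$ for $\lambda_{n}=c\,n^{-1/5}$ and
$\mathcal{O}(n^{-1/2})$ for $\lambda_{n}=c\,n^{-1/4}$.
\end{cor}

\begin{proof}
Insert $\lambda_{n}$ in~\eqref{eq:Main} and use~\eqref{eq:Norms}.
\end{proof}

In the worst case, the short argument loses nothing to leading order.

\begin{example}[Sharpness]\label{ex:Sharp}
Let $\mathcal{X}=\{0,1,2,\dots\}$, with $k(x,y)=1$ for $x=y$ and $k(x,y)=0$
otherwise, so that $\Hk=\ell^{2}$. Let $X$ equal $0$ with probability $\frac12$
and each of $1,\dots,n$ with probability $\frac1{2n}$. Put $f=\frac12$ if
$X=0$, and otherwise $f=\pm\sqrt2$ with an independent fair sign. Then
$f_{0}=Kw_{0}$ for $w_{0}=k(\cdot,0)$, and $\kappa=\sigma=\|w_{0}\|_{k}=1$. The
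upper bound~\eqref{eq:Main} is $\lambda^{2}+\frac1{\lambda^{2}n}+\frac1{2n}$.

Let $N_{x}$ count the observations at~$x$. Summing~\eqref{eq:Weights} over
these observations gives
$\hat f_{n}(x)=(n\lambda+N_{x})^{-1}\sum_{i\colon X_{i}=x}f_{i}$. Consequently
\begin{align*}
\E\|\hat f_{n}-f_{0}\|_{k}^{2}
&=\frac14\E\frac{(n\lambda)^{2}}{(n\lambda+N_{0})^{2}}
+n\E\Bigl(\frac{1}{(n\lambda+N_{X_{1}})^{2}}\Bigm|X_{1}\ne0\Bigr)\\
&\ge\frac{\lambda^{2}}{(1+2\lambda)^{2}}+\frac{1}{(\lambda+2/n)^{2}\,n}
\end{align*}
by Jensen's inequality, as $\E N_{0}=n/2$ and
$\E(N_{X_{1}}\mid X_{1}\ne0)\le2$.

The ratio of the two bounds tends to $1$ whenever $\lambda\to0$ and
$n\lambda\to\infty$. The choices $\lambda=n^{-1/5}$ and $\lambda=n^{-1/3}$ show
that neither $\lambda^{2}\|w_{0}\|_{k}^{2}$ nor
$\kappa^{2}\sigma^{2}/(\lambda^{2}n)$ in~\eqref{eq:Main} can be multiplied by a
constant less than~$1$. Further, the first term of the lower bound is at least
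$\frac19n^{-1/2}$ if $\lambda\ge n^{-1/4}$, and so is the second if
$\lambda\le n^{-1/4}$. Hence no sequence $\lambda_{n}$ improves the rate
$n^{-1/2}$ in the kernel norm uniformly over the admissible distributions. The
distribution here depends on~$n$; a fixed distribution may allow a faster rate.
\end{example}

\subsection{Weak consistency}

\begin{thm}[{Cf.\ \citet[Theorem~6.8]{DP}}]
Let $f_{0}=Kw_{0}$ with $w_{0}\in\Hk$, and suppose that $\lambda_{n}\to0$ and
$n\lambda_{n}^{2}\to\infty$. Then $\|\hat f_{n}-f_{0}\|_{k}$ and
$\|\hat f_{n}-f_{0}\|_{\infty}$ tend to $0$ in probability. In particular,
$\hat f_{n}(x)\to f_{0}(x)$ in probability at every point~$x$.
\end{thm}

\begin{proof}
The right-hand side of~\eqref{eq:Main} tends to $0$. Use Markov's inequality
and~\eqref{eq:Norms}.
\end{proof}

\section{Discussion and summary}\label{sec:Summary}

The proof of Theorem~\ref{thm:Main} starts from the linear system defining the
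estimator and uses only Lemmas~\ref{lem:Variance} and~\ref{lem:Comparison}. The
proof of \citet{DP} estimates three distances, along the chain from $f_{0}$
through $f_{\lambda}$ and their auxiliary estimator to $\hat f_{n}$. It employs
Mercer's theorem, the square root of $K$, a Loewner inequality for the Gram
matrix and a moment expansion over three indices.

The shorter route through \citet{SmaleZhou} and \citet{ParkMuandet} takes the
following steps.
\begin{enumerate}
\item Construct $f_{\lambda}$ and derive its normal equation.
\item Write $\hat f_{n}-f_{\lambda}$ as the resolvent of the empirical
covariance operator applied to a centered sample average, and bound the
resolvent by $1/\lambda$.
\item Compute the variance of this average.
\item Bound the second moment of $f-f_{\lambda}(X)$ uniformly in $\lambda$.
\item Bound $f_{\lambda}-f_{0}$ through the operator inequality
$\|(\lambda+K)^{-1}K\|\le1$.
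\item Join the two errors by the triangle inequality.
\end{enumerate}
Our proof keeps step~3 and replaces step~2 by the two displayed lines that
prove Lemma~\ref{lem:Comparison}. The other four steps disappear, because the
reference function, its residuals and its distance from $f_{0}$ are explicit,
and because the lemma bounds the total error directly. Omitting the triangle
inequality also removes the cross term between bias and variance, which gives
the constants that Example~\ref{ex:Sharp} shows to be optimal.

The deterministic estimate of \citet[Lemma~2.4]{SprungHohage} is close in form
to Lemma~\ref{lem:Comparison}. It requires the target to lie in the range of
the adjoint of the observation operator, which here would make $f_{0}$ a linear
combination of $k(\cdot,X_{1}),\dots,k(\cdot,X_{n})$.
Lemma~\ref{lem:Comparison} admits any target $h\in\Hk$, and it suffices that
$f_{0}$ is the expectation of such a combination.

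\end{document}
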